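\documentclass{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\newtheorem*{process}{Process}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Bin}{\mathrm{Bin}}

\begin{document}

\title{A Short Proof of the Critical Window Bounds\\ for Adaptable 2-Colorability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Snow's theorem on the random graph $\cG(n,p)$ with uniformly random red/blue edge colors: for any $\lambda_n\to\infty$, the graph is with high probability adaptably $2$-colorable when $np\le 2(1-\lambda_n n^{-1/3})$, and with high probability not adaptably $2$-colorable when $np\ge 2(1+\lambda_n n^{-1/3})$. The second statement is the harder one. We deduce it from one moment estimate for the layers of a breadth first search, by planting an alternating path. This replaces the construction and merging of hourglasses in the original proof. The same search also gives a brief proof of Snow's theorem that the solution space is connected by steps of size $\mathcal{O}(\log n)$ when $np$ is a constant less than $2$.
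\end{abstract}

\section{Introduction}

In a proper coloring of a graph, the two ends of an edge may not share any color. Adaptable coloring relaxes this rule: each edge has a color of its own, and this is the only color its ends may not share. Formally, let $G=(V,E)$ be a graph with an arbitrary edge coloring $c:E\to\{red,blue\}$. A vertex coloring $\sigma:V\to\{red,blue\}$ is \textit{adapted} if there is no edge $uv$ with $\sigma(u)=\sigma(v)=c(uv)$. When such a $\sigma$ exists we call $G$ \textit{adaptably $2$-colorable}, or just \textit{colorable}. Subgraphs always inherit their edge colors, so a subgraph of a colorable graph is colorable. We study the following random model.

\begin{definition}
The random edge-colored graph $\cG(n,p,2)$ has a vertex set $V$ of size $n$. Independently, each pair of vertices is a red edge with probability $p/2$, a blue edge with probability $p/2$, and a non-edge otherwise.
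\end{definition}

By the usual coupling, the probability that $\cG(n,p,2)$ is colorable is non-increasing in $p$. An event holds \textit{with high probability (w.h.p.)} if its probability tends to $1$ as $n\to\infty$. A path is \textit{alternating} if consecutive edges on it have different colors, and its \textit{length} is its number of edges.

\subsection{Related Work}

\subsubsection*{Adaptable Coloring}

The adaptable chromatic number, in which an adversary chooses the edge colors, is due to Hell and Zhu \cite{HZ}. Snow \cite{Snow} considered random edge colors. He proved that $p=2/n$ is a sharp threshold for the colorability of $\cG(n,p,2)$, and that the transition takes place within a window of relative width $\mathcal{O}(n^{-1/3})$.

Most of the work in \cite{Snow} goes into the upper end of the window. The case $p=(2+\epsilon)/n$ with constant $\epsilon$ is settled first, using the depth first search of Krivelevich and Sudakov \cite{KS}. Next, many disjoint \textit{hourglasses} are built in a slightly subcritical graph. An hourglass is a subgraph with a center vertex, either color of which forces the colors of many other vertices. The construction uses asymptotics for tree components, the distribution of distances in random trees, and a careful record of what each search has revealed. Finally, the hourglasses become the vertices of an auxiliary random graph, the constant $\epsilon$ result is applied to that graph, and the obstruction found there is lifted back.

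\subsubsection*{Thresholds and Critical Windows}

Adaptable $2$-coloring is the special case of $2$-SAT in which the two literals of every clause have the same sign. The theorems on uniformly random $2$-SAT concern a different distribution and do not apply directly, but their methods are relevant. The threshold in that model was found by Chv\'atal and Reed \cite{CR} and by Goerdt \cite{Goerdt}. Bollob\'as, Borgs, Chayes, Kim and Wilson \cite{BBCKW} proved that the window has width $\Theta(n^{-1/3})$, and hourglasses originate in their paper. Ravelomanana \cite{Rav} recently determined the limiting probability of satisfiability inside the window, using exact enumeration.

Closest to our search lemma is the work of Basse-O'Connor and Skj{\o}tt \cite{BS}. They show that fixing $n^{1/3+\delta}$ variables, for constant $\delta>0$, makes critical random $2$-SAT w.h.p.\ unsatisfiable, because the number of newly forced variables keeps the same order for many rounds. We use this effect just below the scale $n^{1/3}$. For elementary arguments of a similar spirit in the uncolored critical random graph, see Nachmias and Peres \cite{NP}.

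\subsection{Results}

We prove Snow's bounds on the critical window in the following quantitative form.

\begin{theorem}\label{thm:window}
There is an absolute constant $K$ such that, for all $n\ge4$ and $0<\lambda\le n^{1/3}$:
\begin{enumerate}[label=\alph*.]
\item $\cG(n,2(1-\lambda n^{-1/3})/n,2)$ is adaptably $2$-colorable with probability at least $1-16\lambda^{-3}$.
\item $\cG(n,2(1+\lambda n^{-1/3})/n,2)$ is adaptably $2$-colorable with probability at most $K\lambda^{-1/7}$.
\end{enumerate}
\end{theorem}

We make no claim that the exponent $1/7$ is optimal. Taking $\lambda=\min\{\lambda_n,n^{1/3}\}$ and using monotonicity in $p$ gives the next statement. It contains Theorems 1.3--1.6 of \cite{Snow}, including the sharp threshold.

\begin{corollary}
Let $\lambda_n\to\infty$, at any rate, and let $p=p(n)\in[0,1]$.
\begin{enumerate}[label=\alph*.]
\item If $p\le 2(1-\lambda_n n^{-1/3})/n$, then w.h.p.\ $\cG(n,p,2)$ is adaptably $2$-colorable.
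\item If $p\ge 2(1+\lambda_n n^{-1/3})/n$, then w.h.p.\ $\cG(n,p,2)$ is not adaptably $2$-colorable.
\end{enumerate}
\end{corollary}

Part (a) of Theorem~\ref{thm:window} is a first moment count, following \cite{CR} and \cite{Snow}. Our contribution is the proof of part (b). With $k$ a small multiple of $n^{1/3}$, it has three steps.
\begin{enumerate}
\item A \emph{fixed} set of $k$ vertices is unlikely to be monochromatic in any adapted coloring. Coloring it red forces on the order of $n^{2/3}$ vertices to be red, and a sprinkled red edge joins two of them.
\item A \emph{fixed} alternating path of length $4k$ forces one of two fixed $k$-sets to be monochromatic. So adding this path to the graph is likely to destroy colorability.
\item Adding a path is the same as conditioning on its presence. At the critical density, the number of such paths leaving a suitable set is likely to be at least half its expectation, so the conditioning can be removed.
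\end{enumerate}
Steps 1 and 3 rest on the same estimate, Lemma~\ref{lem:layers}. We never continue one search from the outcome of another, so no revealed information has to be carried between searches.

The idea of letting both colors of one vertex force large sets, and then sprinkling, comes from \cite{BBCKW}. Planting a structure, or equivalently biasing by the number of its copies, is also a standard device; see \cite{LPP} for paths in branching processes and \cite{ACO} for solutions of random constraint satisfaction problems.

Section~\ref{sec:structure} contains two deterministic lemmas, and Section~\ref{sec:prelim} makes the two edge colors independent. We analyze the search in Section~\ref{sec:search} and prove Theorem~\ref{thm:window} in Section~\ref{sec:window}. In Section~\ref{sec:connect} we use the search once more to recover Theorem 1.7 of \cite{Snow}.

\begin{theorem}\label{thm:connect}
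Fix $0<\epsilon<2$. W.h.p.\ every two adapted colorings of $\cG(n,(2-\epsilon)/n,2)$ are linked by a sequence of adapted colorings in which consecutive terms differ on $\mathcal{O}(\log n)$ vertices. The implied constant depends only on $\epsilon$.
\end{theorem}

\section{Alternating Paths and Adaptable 2-Colorability}\label{sec:structure}

The first lemma gives the subgraphs that we count below the window. They are a version of the bicycles of \cite{CR} and \cite{Snow}, with no condition on the colors of the two extra edges.

\begin{lemma}\label{lem:bicycle}
An edge-colored graph that is not colorable contains an alternating path $v_1\cdots v_\ell$ and two distinct edges outside this path of the form $v_1v_i$ and $v_\ell v_j$.
\end{lemma}

\begin{proof}
Let $F$ be a non-colorable subgraph with as few vertices as possible. Then $F$ is connected. Every vertex $v$ of $F$ meets edges of both colors in $F$: if it met no edge of color $\gamma$, we could color $F-v$ and give $v$ the color $\gamma$.

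Take a longest alternating path $P=v_1\cdots v_\ell$ in $F$. Choose an edge $e$ of $F$ at $v_1$ with $c(e)\ne c(v_1v_2)$, and an edge $f$ of $F$ at $v_\ell$ with $c(f)\neq c(v_{\ell-1}v_\ell)$. Neither is an edge of $P$, and by maximality each has both ends on $P$. If $e\ne f$ we are done.

If $e=f$, the colors alternate all the way around the cycle $C=P+e$. This cycle is even and hence colorable, so $F\ne C$. As $F$ is connected, it has an edge $g\notin E(C)$ meeting a vertex $x$ of $C$. Let $h$ be the edge of $C$ at $x$ with $c(h)=c(g)$. Then $C-h$ is again a longest alternating path, and $g$ would extend it unless both ends of $g$ were on it. So the path $C-h$ and the edges $g,h$ are as required.
\end{proof}

The second lemma is the only structural fact needed above the window.

\begin{lemma}\label{lem:path}
Let $v_0v_1\cdots v_{4k}$ be an alternating path whose first edge is red. In every adapted coloring, either the $k$ vertices $v_0,v_2,\dots,v_{2k-2}$ are all blue, or the $k$ vertices $v_{2k+2},v_{2k+4},\dots,v_{4k}$ are all red.
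\end{lemma}

\begin{proof}
If $j<2k$ and $v_{2j}$ is red, then the red edge $v_{2j}v_{2j+1}$ makes $v_{2j+1}$ blue, and the blue edge after it makes $v_{2j+2}$ red. So the first alternative holds if $v_{2k}$ is blue, and the second holds if $v_{2k}$ is red.
\end{proof}

\section{Probability Preliminaries}\label{sec:prelim}

In $\cG(n,p,2)$ a red edge excludes a blue edge on the same pair. We remove this dependence at the cost of a constant factor.

\begin{definition}
The random edge-colored multigraph $\cH(n,q)$ on $V$ contains each of the $\binom n2$ possible red edges and each of the $\binom n2$ possible blue edges with probability $q$, all independently.
\end{definition}

Adapted colorings of a multigraph are defined as before, with one constraint for each edge.

\begin{lemma}\label{lem:transfer}
If $n\ge4$, $q\le 2/n$ and $2q\le p\le1$, then
\[
\PP[\cG(n,p,2)\text{ is colorable}]\le e^4\,\PP[\cH(n,q)\text{ is colorable}]\,.
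\]
\end{lemma}

\begin{proof}
The probability that no pair of $\cH(n,q)$ carries both colors is $(1-q^2)^{\binom n2}\ge e^{-q^2n^2}\ge e^{-4}$. Conditioned on this event, the pairs remain independent, and each is an edge of a given color with probability $q(1-q)/(1-q^2)=q/(1+q)$. This proves the inequality for $p=2q/(1+q)$, and monotonicity extends it to all larger $p$.
\end{proof}

\section{A Search Process}\label{sec:search}

We now follow, in breadth first order, the consequences of giving one color to a whole set of vertices.

\begin{process}[Layers$(A,\gamma)$]
The input is a nonempty set $A\subseteq V$ and a color $\gamma$.
\begin{enumerate}
\item Set $S_0=A$. Let $\gamma_i$ be $\gamma$ for even $i$, and the other color for odd $i$.
\item For $i\ge0$, let $S_{i+1}$ consist of the vertices outside $S_0\cup\dots\cup S_i$ that are joined to $S_i$ by an edge of color $\gamma_i$.
\end{enumerate}
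\end{process}

The process examines each pair of vertices at most once. Induction on $i$ gives the following.

\begin{observation}\label{ob:layers}
\mbox{}
\begin{enumerate}[label=\alph*.]
\item For $i\ge1$, each vertex of $S_i$ is the last vertex of an alternating path of length $i$ that starts in $A$ with an edge of color $\gamma$.
\item An adapted coloring that gives all of $A$ the color $\gamma$ gives all of $S_i$ the color $\gamma_i$.
\end{enumerate}
\end{observation}

At the critical density, a layer $S_t$ with $t$ much smaller than $|A|$ is likely to have about $|A|$ vertices, provided $A$ is not too large.

\begin{lemma}\label{lem:layers}
Run Layers$(A,\gamma)$ on $\cH(n,1/n)$, where $A$ is a fixed set of size $a\le n^{1/3}$. For every integer $0\le t\le a$,
\[
\EE\big[(|S_t|-a)^2\big]\le 9at\,.
\]
\end{lemma}

\begin{proof}
Write $Z_i=|S_i|$ and $U_i=Z_0+\dots+Z_i$. When $S_0,\dots,S_i$ have been found, no pair between $S_i$ and the $n-U_i$ remaining vertices has been examined. So, conditionally on these sets,
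\[
Z_{i+1}\sim\Bin\big(n-U_i,\;1-(1-1/n)^{Z_i}\big)\,.
\]
Let $\mu_i$ be the mean of this binomial. Since $\frac zn(1-\frac zn)\le 1-(1-\frac1n)^z\le\frac zn$ for integers $z\ge 0$, and $Z_i\le U_i\le n$,
\begin{equation}\label{eq:mean}
Z_i-\frac{2Z_iU_i}{n}\le\mu_i\le Z_i\,.
\end{equation}
The second moment of the binomial is at most $\mu_i^2+\mu_i\le Z_i^2+Z_i$. By induction, for $i\le a$,
\[
\EE[Z_i]\le a\qquad\text{and}\qquad \EE[Z_i^2]\le a^2+ia\le 2a^2\,.
\]
The Cauchy--Schwarz inequality now gives $\EE[Z_iU_i]=\sum_{j\le i}\EE[Z_iZ_j]\le 2(i+1)a^2\le 2ta^2$ for $i<t$. As $ta^2\le n$, the lower bound in \eqref{eq:mean} yields $\EE[Z_{i+1}]\ge\EE[Z_i]-4$ for $i<t$. Hence $\EE[Z_t]\ge a-4t$, and
\[
\EE[(Z_t-a)^2]=\big(\EE[Z_t^2]-a^2\big)+2a\big(a-\EE[Z_t]\big)\le at+8at\,.\qedhere
\]
\end{proof}

\section{Bounds on the Critical Window}\label{sec:window}

We treat the two parts of Theorem~\ref{thm:window} in turn.

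\subsection{The Subcritical Regime}

\begin{proof}[Proof of Theorem~\ref{thm:window} (a)]
Let $\epsilon=\lambda n^{-1/3}$ and $p=2(1-\epsilon)/n$. A configuration from Lemma~\ref{lem:bicycle} on $\ell$ vertices is specified by a sequence of $\ell$ vertices, one of two color patterns for the path, and the indices $i,j$. By the union bound, the probability that $\cG(n,p,2)$ is not colorable is at most
\[
\sum_{\ell\ge2}n^\ell\cdot2\left(\frac p2\right)^{\ell-1}\ell^2p^2
=\frac8n\sum_{\ell\ge2}\ell^2(1-\epsilon)^{\ell+1}
\le\frac{16}{\epsilon^3n}=\frac{16}{\lambda^3}\,.
\]
Here we used $\sum_{\ell\ge1}\ell^2x^\ell=x(1+x)/(1-x)^3\le2/(1-x)^3$ for $0\le x<1$.
\end{proof}

\subsection{The Supercritical Regime}

By taking $K\ge4$ we may assume that $4^7\le\lambda\le n^{1/3}$. Define the integers
\[
M=\lfloor\lambda^{1/7}\rfloor\ge4\,,\qquad m=\lfloor n^{1/3}/M^2\rfloor\,,\qquad k=Mm\,,\qquad s=Mk\,.
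\]
Then $s\le n^{1/3}$. Since $M^2\le n^{1/3}$, we also have $m\ge n^{1/3}/(2M^2)$. With $r=\lambda n^{-4/3}$, this gives
\begin{equation}\label{eq:r}
r\,m^2k^2=rM^2m^4\ge\frac{\lambda}{16M^6}\ge\frac M{16}\,.
\end{equation}
Take independent $H_1\sim\cH(n,1/n)$ and $H_2\sim\cH(n,r)$, and let $H=H_1\cup H_2$ be the union of their sets of colored edges. Thus $H_1$ is the critical graph, $H_2$ holds the sprinkled edges, and $H\sim\cH(n,q)$ for some
\begin{equation}\label{eq:q}
q\le\frac1n+r=\frac{1+\lambda n^{-1/3}}n\le\frac2n\,.
\end{equation}

\begin{lemma}\label{lem:pin}
Fix a set $A$ of $k$ vertices and a color $\gamma$. The probability that some adapted coloring of $H$ gives all of $A$ the color $\gamma$ is at most $300/M$.
\end{lemma}

\begin{proof}
Run Layers$(A,\gamma)$ on $H_1$, and let $R=S_0\cup S_2\cup\dots\cup S_{2m-2}$. By Observation~\ref{ob:layers} (b), such a coloring gives all of $R$ the color $\gamma$. It can therefore exist only if $H_2$ has no edge of color $\gamma$ inside $R$.

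The ratio $|R|/m$ is an average of $m$ layer sizes. Since $2m\le k\le n^{1/3}$, convexity and Lemma~\ref{lem:layers} give
\[
\EE\big[(|R|/m-k)^2\big]\le\frac1m\sum_{j=0}^{m-1}9k\cdot2j\le9km\,.
\]
By Markov's inequality, $\PP[|R|<mk/2]\le36m/k=36/M$. If instead $|R|\ge mk/2\ge 2$, then $R$ contains at least $|R|^2/4\ge m^2k^2/16$ pairs. As $H_2$ is independent of $R$, by \eqref{eq:r} the conditional probability that it has no edge of color $\gamma$ on these pairs is at most $e^{-rm^2k^2/16}\le e^{-M/256}\le256/M$. Adding the two bounds proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:window} (b)]
Let $\cE$ be the event that $H$ is colorable. Fix a set $B$ of $s$ vertices. Let $\mathcal P$ be the family of all possible alternating paths $v_0v_1\cdots v_{4k}$ on $V$, read from $v_0$, that have $v_0\in B$ and a red first edge. Let $X$ count the members of $\mathcal P$ that are present in $H_1$. Then
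\[
\EE[X]=|\mathcal P|\,n^{-4k}\le s\,.
\]
For a lower bound, run Layers$(B,red)$ on $H_1$. Observation~\ref{ob:layers} (a) shows that $X\ge|S_{4k}|$. Since $4k\le s\le n^{1/3}$, Lemma~\ref{lem:layers} and Markov's inequality give
\begin{equation}\label{eq:many}
\PP[X<s/2]\le\frac{9s\cdot4k}{(s/2)^2}=\frac{144}M\,.
\end{equation}

Now fix $P\in\mathcal P$. Colored edges are independent, so the law of $H$ conditioned on $P\subseteq H_1$ is the unconditioned law of $H\cup P$. An adapted coloring of $H\cup P$ is an adapted coloring of $H$. By Lemma~\ref{lem:path}, it makes one $k$-set all blue or another $k$-set all red, and these two sets depend only on $P$. Lemma~\ref{lem:pin} therefore gives
\[
\PP[\cE\mid P\subseteq H_1]=\PP[H\cup P\text{ is colorable}]\le\frac{600}M\,.
\]
Multiplying by $\PP[P\subseteq H_1]$ and summing over $\mathcal P$, we get $\EE[X\mathbf 1_{\cE}]\le600\,\EE[X]/M\le600s/M$. Together with \eqref{eq:many},
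\[
\PP[\cE]\le\PP[X<s/2]+\frac2s\,\EE[X\mathbf 1_{\cE}]\le\frac{1344}M\le 2688\,\lambda^{-1/7}\,.
\]
By \eqref{eq:q}, Lemma~\ref{lem:transfer} applies with $p=2(1+\lambda n^{-1/3})/n$. This proves the theorem with $K=2688e^4$.
\end{proof}

\section{Connectivity of the Solution Space}\label{sec:connect}

As in \cite{Snow}, we recolor a set found by a subcritical search. We copy the target coloring onto the whole of that set, which makes an analysis of frozen vertices unnecessary.

\begin{proof}[Proof of Theorem~\ref{thm:connect}]
Let $p=(2-\epsilon)/n$, and let $T(v,\gamma)$ be the union of all the sets produced by Layers$(\{v\},\gamma)$ on $\cG(n,p,2)$. Carry out the search one vertex at a time, in breadth first order. Each query concerns a new pair and succeeds with probability $p/2$. If $|T(v,\gamma)|>j$, then the first $j$ vertices make at least $j$ successful queries, out of at most $nj$. Since $np/2=1-\epsilon/2$, the Chernoff bound gives
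\[
\PP[|T(v,\gamma)|>j]\le\PP[\Bin(nj,p/2)\ge j]\le e^{-\beta j}
\]
for some $\beta=\beta(\epsilon)>0$. By the union bound, w.h.p.\ all $2n$ sets $T(v,\gamma)$ have size at most $\lceil2\beta^{-1}\log n\rceil$.

Assume this holds, and let $\sigma\ne\tau$ be adapted colorings. Choose $v$ with $\sigma(v)\ne\tau(v)$ and put $T=T(v,\tau(v))$. Let $\sigma'$ agree with $\tau$ on $T$ and with $\sigma$ elsewhere. It satisfies the constraint of every edge with both ends or neither end in $T$. Consider an edge $xy$ with $x\in S_i$ and $y\notin T$. Then $c(xy)\ne\gamma_i$ by the definition of the search, while $\sigma'(x)=\tau(x)=\gamma_i$ by Observation~\ref{ob:layers} (b). So $\sigma'$ is adapted. It differs from $\sigma$ on at most $|T|=\mathcal O(\log n)$ vertices, and it agrees with $\tau$ on strictly more vertices than $\sigma$ does. Repeating this step leads to $\tau$.
\end{proof}

\end{document}
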